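# The exact limit of full-rank linear constraints for monotone and convex splines

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cone projection; convex regression; monotone regression; saturation; shape-preserving approximation.

*MSC 2010:* Primary 62G08; secondary 41A15, 41A29.

*Abstract:* A constrained penalized spline is a projection onto a cone $\{\boldsymbol b:\boldsymbol{Sb}\ge \boldsymbol 0\}$, where $\boldsymbol S$ has full row rank. Such a matrix describes monotonicity exactly for quadratic splines, and convexity for cubic splines. We determine how much can be gained from higher degrees if $\boldsymbol S$, fixed in advance, need only guarantee the shape. Let the shape be $f^{(r)}\ge0$ with $r\le 2$, and let the splines have degree $p\ge r+2$ on $k$ equal intervals. Over the functions of this shape in the unit ball of $C^{p+1}$, the best full-row-rank matrix has worst-case $L_2$ error of exact order $k^{-\min(p+1,\,r+9/2)}$. Thus monotone cubic and quartic splines can keep their full order, but no degree gives an order above $11/2$. If the $r$th derivative of each edge of the cone may be nonzero on only $L$ intervals, with $L$ between a constant and $k$, the exact order is $k^{-(p+1)}+k^{-r-5/2}L^{-2}$. With an equally spaced design and the usual $k\asymp n^{1/(2p+3)}$, some full-row-rank constraint gives the optimal rate of estimation if and only if $p\le r+3$.

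## 1. INTRODUCTION AND BACKGROUND

Suppose that observations follow the model
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $x_i\in[0,1]$ and independent standardized errors. The function $f$ is smooth and satisfies $f^{(r)}\ge0$, where $r=0,1,2$ give nonnegativity, monotonicity and convexity. Let $\delta_1,\dots,\delta_m$ be the B-splines of degree $p$ on equally spaced knots, as in Eilers & Marx (1996). Meyer (2012) estimated $f$ by minimizing
$$\sum_{i=1}^n\Big[y_i-\sum_{j=1}^m b_j\delta_j(x_i)\Big]^2+\lambda\sum_{j=q+1}^m(\Delta^qb_j)^2\quad\text{subject to}\quad \boldsymbol{Sb}\ge\boldsymbol 0. \tag{2}$$
In that paper $\boldsymbol S$ has full row rank. The edges of the cone then come from one matrix inversion, every set of edges spans a face, and the face containing the fit gives its effective degrees of freedom. The degree is $p=r+1$, because for higher degrees the splines of the required shape do not form a polyhedral cone. The approximation order is therefore three for monotone functions and four for convex functions, however smooth $f$ may be.

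Two approaches to higher degrees are in use. The first works with all splines of the required shape. DeVore (1977) and Beatson (1981) showed that monotone and convex splines have the full order $p+1$. The constraints are nonlinear: Meyer (2008) gave an algorithm for the monotone cubic case, and Papp & Alizadeh (2014) used second-order cone and semidefinite programming.

The second approach imposes linear conditions that are only sufficient. Most often the B-spline coefficients of the $r$th derivative are required to be nonnegative (Ramsay, 1988; Pya & Wood, 2015), which again gives a matrix of full row rank. De Boor & Daniel (1974) proved that splines with nonnegative B-spline coefficients may approximate nonnegative functions only to second order, whatever the degree. Theirs is the closest earlier result, and it concerns one particular cone.

Here the error is minimized over all matrices of full row rank, and its order is found for every $p\ge r+2$. The best matrix improves on the coefficient constraint by up to two orders, and no matrix does better. The main theorem is stated in Section 2, and the lower bound and the construction are described in Section 3. Rates for the estimator (2) are given in Section 4, with examples and discussion in Section 5. The proofs are in the Appendix.

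## 2. FULL-RANK CONSTRAINTS FOR HIGHER DEGREES

Fix $r\in\{0,1,2\}$ and $p\ge r+2$, and put $d=p-r$. Divide $[0,1]$ into $k$ equal *cells*, and let $\mathcal S$ be the space of $C^{p-1}$ splines of degree $p$ on these cells. Its dimension is $m=k+p$. Write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance in $L_2[0,1]$, and define
$$\mathcal F=\{f\in C^{p+1}[0,1]:\ f^{(r)}\ge0,\ \ |f^{(i)}|\le1\text{ for }0\le i\le p+1\}.$$

Let $\mathcal C(\boldsymbol S)=\{\sum_jb_j\delta_j:\boldsymbol{Sb}\ge\boldsymbol 0\}$. Call $\boldsymbol S$ *admissible* if it has full row rank and every $g\in\mathcal C(\boldsymbol S)$ satisfies $g^{(r)}\ge0$ on $[0,1]$. The splines in the null space of an admissible matrix have $g^{(r)}=0$, so the number $N$ of rows lies between $k+d$ and $k+p$.

The *edges* $\gamma_1,\dots,\gamma_N$ are splines for which $\boldsymbol{Sb}$ runs through the unit coordinate vectors. Together with the null space they generate $\mathcal C(\boldsymbol S)$. The *width* of $\boldsymbol S$ is the largest number of cells on which a single $\gamma_i^{(r)}$ is not identically zero. The usual coefficient constraint has width at most $d+1$, and every admissible matrix has width at most $k$. Define
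$$E(k,L)=\inf_{\boldsymbol S}\ \sup_{f\in\mathcal F}\ \operatorname{dist}\{f,\mathcal C(\boldsymbol S)\},$$
where the infimum is over admissible matrices of width at most $L$.

**Theorem 1.** *There are positive constants $c$, $C$ and $L_0$, depending only on $p$, such that for $L_0\le L\le k$,*
$$c\,\rho\le E(k,L)\le C\rho,\qquad\text{where}\quad \rho=k^{-(p+1)}+k^{-r-5/2}L^{-2}.$$
*In particular, the best error over all admissible matrices is of exact order $k^{-\min(p+1,\,r+9/2)}$.*

The three cases are shown in Table 1.

TABLE 1: Best attainable exponent of $1/k$ in the approximation error.

| Degree $p$ | Bounded width | Any width | Order of width needed |
|---|---|---|---|
| $r+2$ | $r+5/2$ | $r+3$ (full order) | $k^{1/4}$ |
| $r+3$ | $r+5/2$ | $r+4$ (full order) | $k^{3/4}$ |
| $\ge r+4$ | $r+5/2$ | $r+9/2$ | $k$ |

## 3. THE LOWER BOUND AND A CONE THAT ATTAINS IT

The limit $r+9/2$ is already imposed by the polynomials
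$$f_t(x)=(x-t)^{r+2}/(r+2)!,\qquad t\in[0,1],$$
which belong to both $\mathcal F$ and $\mathcal S$. Their $r$th derivatives $(x-t)^2/2$ are the classical test functions for positive operators (Korovkin, 1960). In the next theorem the approximant may depend on the function in any way, linear or not.

**Theorem 2.** *Let $\mathcal C$ be the cone generated by the polynomials of degree less than $r$ and by $\gamma_1,\dots,\gamma_N\in\mathcal S$, where $N\ge k$. Suppose that each $\gamma_i^{(r)}$ is nonnegative and vanishes outside at most $L$ cells. Then for every $\theta>0$, the set*
$$\big\{t\in[0,1]:\ \operatorname{dist}(f_t,\mathcal C)\le\theta\,k^{-r-1/2}(NL)^{-2}\big\}$$
*has Lebesgue measure at most $C\theta^{1/2}$, where $C$ depends only on $p$. Consequently, for any sequence of admissible matrices $\boldsymbol S_k$ and almost every $t$,*
$$\limsup_{k\to\infty}k^{r+9/2}\operatorname{dist}\{f_t,\mathcal C(\boldsymbol S_k)\}>0.$$

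The matching upper bound comes from the following set of generators.

**Proposition 1.** *There is an integer $C_*$, depending only on $p$, with the following property. If $0<C_*h\le\Lambda_0\le1$, there is a set $\mathcal G$ of at most $C_*/h$ splines of degree $d$ with simple knots $h\mathbb Z$ such that:*

*(i) on $[0,1]$, each member is nonnegative and vanishes outside an interval of length $2\Lambda_0$;*

*(ii) for each $f\in\mathcal F$ there is a function $g$ whose $r$th derivative is a nonnegative combination of members of $\mathcal G$, with*
$$\|f-g\|\le C_*\big(h^{p+1}+h^{r+9/2}\Lambda_0^{-2}\big).$$

To describe the idea, let $u=f^{(r)}$. Near a double zero of $u$, an accurate spline approximation typically has a negative B-spline coefficient. This can be supplied by a *cup*, a short nonnegative spline with a double zero at almost the same place. Providing every cell with its own supply of cups would take too many generators. We use instead a *comb*, which is a sum of equally spaced copies of one cup. Because $u$ rises away from its zero, the unwanted copies lie below $u$, and they can be offset by reducing positive B-spline coefficients. One comb therefore serves many cells. The position of the cups is tied to the end point of the comb by an irrational rotation, so that a suitable comb can be found that stops short of the next zero of $u$.

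The reuse of one generator at many places was suggested by the folding constructions of Ben-Tal & Nemirovski (2001) and Hrubeš (2012). Treating separately the region where $u$ is very small goes back to DeVore (1977).

## 4. CONVERGENCE RATES

Let $\hat f_{\boldsymbol S}$ be the estimator defined by (2), and write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$.

**Theorem 3.** *In model (1), let $x_i=i/n$ and let $\sigma$ be fixed. Suppose that $k\asymp n^{1/(2p+3)}$, $L_0\le L\le k$, $1\le q\le r+2$ and $0\le\lambda=O(k^{2q})$. Then, as $n\to\infty$,*
$$\inf_{\boldsymbol S}\ \sup_{f\in\mathcal F}\ \mathrm E\|\hat f_{\boldsymbol S}-f\|_n^2\ \asymp\ n^{-(2p+2)/(2p+3)}+k^{-2r-5}L^{-4},$$
*where the infimum is over nonrandom admissible matrices of width at most $L$. The lower bound holds for every estimator with values in $\mathcal C(\boldsymbol S)$.*

The first term is the optimal rate for unconstrained splines. Taking $L=k$ shows that, with this number of knots, it can be attained under a full-row-rank constraint exactly when $p\le r+3$. The rate argument of Meyer (2012) supposes that the unconstrained fit to the true function satisfies the constraints. Theorem 3 does not need this assumption.

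## 5. EXAMPLES AND DISCUSSION

For monotone regression in the setting of Theorem 3, suitable matrices give root mean squared error of order $n^{-4/9}$ with cubic splines and $n^{-5/11}$ with quartic splines. Both improve on the rate $n^{-3/7}$ of quadratic splines. For quintic splines with $k\asymp n^{1/13}$, the best matrix gives $n^{-11/26}$, whereas the unconstrained rate is $n^{-6/13}$. The functions responsible are the cubics $(x-t)^3/6$. Up to scale, these are translates of a test function in the simulations of Meyer (2012).

The statistical lower bound is a bound on bias for the stated number of knots, and the bias can be reduced by adding knots. Theorem 1 does not cover constraints chosen from the data, or matrices with dependent rows. For a polyhedral cone of the latter kind, Theorem 2 shows that full order requires at least a constant times $k^{(2d-3)/4}$ edges.

The construction is meant to identify the exact order. Its constants are large, and the perturbation that makes the generators independent may leave $\boldsymbol S$ badly conditioned. No claim is made about small samples.

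## APPENDIX

### A.1. Proof of Theorem 2

By scaling and equivalence of norms, a polynomial $e$ of degree at most $p$ on a cell satisfies
$$|e^{(i)}(t)|\le C_1k^{i+1/2}\|e\|_{L_2(\text{cell})}$$
at every point $t$ of the cell. We may assume $\theta\le1/(2C_1)$, since otherwise the claim holds with $C$ large.

Suppose that $t$ is not a knot and that $g\in\mathcal C$ satisfies $\|g-f_t\|\le\theta k^{-r-1/2}(NL)^{-2}$. Put $v=g^{(r)}$, and apply the inequality to $g-f_t$ with $i=r$ and $i=r+2$. Since $NL\ge k$,
$$v(t)\le C_1\theta(NL)^{-2},\qquad v''(t)\ge1/2.$$
Hence $v(t)<\delta^2v''(t)$, where $\delta=(3C_1\theta)^{1/2}/(NL)$. As $v$ is a nonnegative combination of the $\gamma_i^{(r)}$, one of these satisfies the same strict inequality. On the cell containing $t$ it is a nonzero polynomial $P$, with at most $d$ complex zeros $z_1,z_2,\dots$. Either $P(t)=0$, or $P(t)>0$ and
$$\delta^{-2}<\frac{P''(t)}{P(t)}=\sum_{i\ne j}\frac1{(t-z_i)(t-z_j)}\le\frac{d^2}{\min_i|t-z_i|^2}.$$
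In both cases $t$ is within $d\delta$ of a zero of $P$. The functions $\gamma_i^{(r)}$ have at most $NL$ nonzero polynomial pieces in all. So the set of such $t$ has measure at most $2d^2\delta NL=2d^2(3C_1\theta)^{1/2}$.

For the last assertion take $L=k$ and recall that $k\le N\le k+p$. By Fatou's lemma, the set of $t$ for which the limit superior is zero has measure at most $C\theta^{1/2}$ for every $\theta>0$. ■

### A.2. Proof of Proposition 1

Four integers $R,M_0,A,W$ will be chosen in this order, each large in terms of $p$ and its predecessors. The constant $C_*$ is chosen last, so we may assume $8Wh\le1$ and $\Lambda_0\ge Ah$. Constants denoted by $C$, or implied by $O$, $\lesssim$ and $\gtrsim$, never depend on $h$, $\Lambda_0$ or $f$. Put
$$s=\min(d+1,5),\qquad s'=\min(s,4),\qquad \varepsilon=h^s+h^{9/2}\Lambda_0^{-2}.$$
It suffices to obtain $\|f-g\|\lesssim h^r\varepsilon$.

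**Step 1: Preliminaries.** Let $B_j$ be the B-splines of degree $d$ with knots $h\mathbb Z$, normalized to have sum one. Only those not identically zero on $[0,1]$ are used. The support of $B_j$ has centre $\xi_j$ and length $(d+1)h$. An index $j$ is *active* at $x$ if $B_j(x)>0$. Two indices active at the same point differ by at most $d$. We write $[v]_j$ for the $j$th B-spline coefficient of a spline $v$.

Let $u=f^{(r)}$, extended to the real line by its Taylor polynomials of degree $s$ at $0$ and $1$. Then $|u^{(s)}|\le1$ everywhere. Define
$$\beta_j(u)=u(\xi_j)-\tfrac12\kappa h^2u''(\xi_j)+\kappa'h^4u^{(4)}(\xi_j),\qquad\kappa=(d+1)/12,$$
with the last term present only if $s=5$. For a suitable $\kappa'=\kappa'(d)$, these functionals give the B-spline coefficients of every polynomial of degree less than $s$ (de Boor & Fix, 1973). Taylor's theorem then gives a constant $C_0=C_0(d)$ with
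$$\Big|u-\sum_j\beta_j(u)B_j\Big|\le C_0h^s\quad\text{on }[0,1]. \tag{3}$$

**Lemma 1.** *Let $R$ be large in terms of $d$. Suppose that $v\in C^s$ satisfies $0\le v\le v(\xi_j)$ on an interval of length $Rh/2$ with end point $\xi_j$. Then*
$$\beta_j(v)\ge v(\xi_j)/2-(Rh)^s\sup|v^{(s)}|.$$

*Proof.* On this interval, the Taylor polynomial of $v$ at $\xi_j$ of degree $s-1$ is bounded in absolute value by $Y=v(\xi_j)+(Rh)^s\sup|v^{(s)}|$. Markov's inequality for polynomials gives $|\beta_j(v)-v(\xi_j)|\le C(d)R^{-2}Y\le Y/2$. ■

**Lemma 2.** *Suppose that $F^{(r)}$ is continuous and nonnegative on $[0,1]$. There is a function $G$ such that $G^{(r)}$ is a nonnegative combination of the $B_j$, and*
$$|F(x)-G(x)|\le Ch^r\sup\{F^{(r)}(y):y\in[0,1],\ |y-x|\le(p+1)h\}.$$

*Proof.* For $r=0$ take $G=0$. Otherwise extend $F$ by setting $F^{(r)}=0$ outside $[0,1]$. Let $G$ be Schoenberg's spline of degree $p$, whose coefficients are the values of $F$ at the centres of the B-splines. The coefficients of $G^{(r)}$ are $h^{-r}$ times $r$th differences of $F$, so they are nonnegative. Schoenberg's operator is local and positive, and it reproduces linear functions. Subtracting the Taylor polynomial of $F$ at $x$ of degree $r-1\le1$ gives the bound. ■

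**Step 2: The generators.** The set $\mathcal G$ consists of the $B_j$, the combs, and the boundary splines defined below.

*Cups.* Put $K=2d+2$. For a polynomial $\varphi$ of degree at most $s-3$, let
$$H_{\tau,\varphi}(x)=y^2\varphi(y),\qquad y=(x-\tau)/h.$$
Then $\beta_j(H_{\tau,\varphi})$ is a polynomial in $y_j=(\xi_j-\tau)/h$, equal to $y_j^2-\kappa$ when $\varphi=1$. Fix a basis $\varphi_1,\dots,\varphi_{s-2}$ of the polynomials of degree at most $s-3$, with average $1$. Take its members so close to $1$ that $\varphi_l\ge0$ on $[-K,K]$ and
$$\beta_j(H_{\tau,\varphi_l})\ge0\quad\text{whenever}\quad d+1\le|y_j|\le K+2. \tag{4}$$
The cup with centre $\tau$ is
$$U_{\tau,l}=\sum_{|y_j|\le K}\beta_j(H_{\tau,\varphi_l})B_j.$$
It equals $H_{\tau,\varphi_l}$ where $|y|\le K-(d+1)/2$. Elsewhere all its active coefficients are nonnegative, by (4). Hence $U_{\tau,l}\ge0$. Its coefficients are bounded in absolute value by a constant $C_2=C_2(d)$.

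*Combs.* For each power of two $\Lambda\in[h,\Lambda_0]$, take two progressions of *anchors* $z_i=i/\nu$, with $i$ an integer:

(a) $\nu=h^{-1}\{(\Lambda/\Lambda_0)^{1/4}+(h/\Lambda)^{1/4}\}$, with $z_i\in[-1,2]$;

(b) $\nu=h^{-1}\Lambda^{-3/4}$, with $z_i$ within $16\Lambda$ of $0$ or $1$.

For each anchor $z_i$, each interval $I\in\{[z_i,z_i+\Lambda],[z_i-\Lambda,z_i]\}$, each $l$, and each pair of integers $w_0,w_1\in[W,2W]$, form the comb $\sum_\tau U_{\tau,l}$. The sum is over
$$\tau\in Rh(i\sqrt2+\mathbb Z)\ \cap\ I\ \cap\ [(w_0+R)h,\ 1-(w_1+R)h].$$
We require $R\ge4K$, so the cups of one comb use disjoint sets of indices. Summing geometric series over $\Lambda$ shows that there are $O(1/h)$ combs.

*Boundary splines.* Let $X$ be a grid of $O(1/h)$ points in $[0,3Wh]$ that contains both end points and has spacing at most $h^2$. For an integer $w\in[W,2W]$, let $\mathcal P_w$ be the cone of polynomials $P$ of degree less than $s'$ such that
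$$P(x)\ge h^4|P''(y)|\quad\text{for }x\in X,\ y\in\{0,3Wh\},$$
$$\beta_j(P)\ge0\quad\text{for }|\xi_j-wh|\le(d+1)h.$$
Since $P''$ is linear, the error bound for linear interpolation shows that $P\ge0$ on $[0,3Wh]$. So $\mathcal P_w$ is a pointed cone of dimension at most four, defined by $O(1/h)$ linear inequalities. A cross-section is a polytope of dimension at most three. By Euler's formula, $\mathcal P_w$ therefore has $O(1/h)$ extreme rays.

For $P\in\mathcal P_w$ put $T_wP=\sum_{\xi_j\le wh}\beta_j(P)B_j$. This equals $P$ on $[0,wh-(d+1)h/2]$, and its active coefficients are nonnegative further to the right. Hence $T_wP\ge0$ on $[0,1]$. Include $T_wP$ in $\mathcal G$ for one $P$ on each extreme ray of each $\mathcal P_w$. Do the same at the end point $1$, measuring distances from $1$. The construction does not require the end point to be a knot.

The set $\mathcal G$ has $O(1/h)$ members, does not depend on $f$, and satisfies (i) when $C_*$ is large.

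**Step 3: Where the coefficients of $u$ can be small.** A point $t\in[Ah,1-Ah]$ is a *dip*, with curvature $a=u''(t)$, if
$$u'(t)=0,\qquad ah^2\ge Ah^s,\qquad u(t)\le\kappa ah^2, \tag{5}$$
and, for $|x-t|\le Ah$,
$$|u''(x)-a|\le a/A,\qquad h^{i-2}|u^{(i)}(x)|\le a/A\quad(3\le i<s). \tag{6}$$
In particular, $u'$ has no other zero within $Ah$ of a dip. Put
$$m_j=\max_{0\le i<s}h^i|u^{(i)}(\xi_j)|,\qquad \omega_j=\begin{cases}h^s,&s\le4,\\ h^5+h^4|u^{(4)}(\xi_j)|,&s=5.\end{cases}$$

**Lemma 3.** *Let $W$ be large in terms of $d$ and $A$. If $Wh\le\xi_j\le1-Wh$ and $\beta_j(u)<C_0h^s$, then either $m_j\le W\omega_j$ or there is a dip within $(d+1)h$ of $\xi_j$.*

*Proof.* Otherwise there are counterexamples $(u,h,j)$ along a sequence $W\to\infty$. The functions $Y(y)=u(\xi_j+hy)/m_j$ are nonnegative on $[-W,W]$. They satisfy $\max_{i<s}|Y^{(i)}(0)|=1$ and $|Y^{(s)}|\le1/W$, and also $|Y^{(4)}(0)|\le1/W$ if $s=5$.

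A subsequence converges locally uniformly, with its first $s-1$ derivatives, to a nonzero polynomial of degree at most three. The limit is nonnegative on the whole line, so it has the form $\alpha(y-y_0)^2+\alpha_0$ with $\alpha,\alpha_0\ge0$. Passing to the limit in $\beta_j(u)/m_j\le C_0/W$ gives
$$\alpha y_0^2+\alpha_0-\kappa\alpha\le0.$$
Hence $\alpha>0$, $|y_0|\le\sqrt\kappa<d+1$ and $\alpha_0\le\kappa\alpha$. Along the subsequence, $Y$ has a critical point tending to $y_0$, at which $Y/Y''\to\alpha_0/(2\alpha)\le\kappa/2$. For large $W$, the corresponding point $t$ satisfies (5) and (6), a contradiction. ■

**Lemma 4.** *The sum of $h\,m_j^2$ over the indices with $\xi_j\in[0,1]$ and $m_j\le W\omega_j$ is $O(\varepsilon^2)$.*

*Proof.* This is immediate for $s\le4$. For $s=5$, the indices with $|u^{(4)}(\xi_j)|\le h$ contribute $O(h^{10})$. Group the others according to the power of two $\zeta\in[h/2,1]$ for which $\zeta<|u^{(4)}(\xi_j)|\le2\zeta$. Within a group, $|u(\xi_j)|\le4Wh^4\zeta$.

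On an interval of length $\zeta/2$ containing one centre of the group, $|u^{(4)}|\ge\zeta/2$. Suppose that the interval contains five such centres at mutual distances at least $Dh$. The fourth divided difference of $u$ at these points has absolute value at least $\zeta/48$ and at most $20W\zeta/D^4$. Thus $D^4\le960W$, and the interval contains $O(1)$ centres of the group. The group therefore has $O(1/\zeta)$ members and contributes $O(h^9\zeta)$. Summing over $\zeta$ gives $O(h^9)$. ■

**Step 4: The boundary.** Let $P_0$ be the Taylor polynomial of $u$ at $0$ of degree $s'-1$, plus the constant $(3Wh)^{s'}$. On $[0,3Wh]$ we have $P_0\ge2h^4$ and $|P_0''|\le2$.

Choose an integer $w_0\in[W,W+30R]$ so that $w_0h$ is at least $3Rh$ from every dip and, unless $P_0$ is constant, from every critical point of $P_0$. This is possible when $A>36R$, because then at most three points need to be avoided. For $W\ge30R$ we have $w_0\le2W$, and $P_0$ is monotone and nonnegative within $3Rh$ of $w_0h$. Lemma 1 now shows that $P_0\in\mathcal P_{w_0}$.

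Call the indices with $\xi_j\le(w_0+d)h$ the left *boundary zone*. In this zone $|\beta_j(u)-\beta_j(P_0)|\lesssim h^{s'}$. Put $\Gamma_0=T_{w_0}P_0$, so that $[\Gamma_0]_j\le\beta_j(P_0)$ throughout the zone. Let $\psi_0$ have coefficients $Ch^{s'}$ in the zone and zero elsewhere. For $C$ large enough,
$$\beta_j(u)+[\psi_0-\Gamma_0]_j\ge C_0h^s\quad\text{in the zone}. \tag{7}$$
Define $w_1$, $\Gamma_1$ and $\psi_1$ in the same way at the right end. The points $w_0h$ and $1-w_1h$ are the *cuts*. From now on, only dips between the cuts are considered.

**Step 5: Curvature and the supply of combs.** For a dip $t$, let $\ell_-$ be the distance to the nearest zero of $u'$ in $[0,t)$, with $\ell_-=1$ if there is none. Define $\ell_+$ in the same way on the right, and put
$$\ell=\min(\ell_-,\ell_+)\ge Ah,\qquad \ell^*=\max(\ell_-,\ell_+).$$
On the *basin* $J_t=(t-\ell_-,t+\ell_+)\cap[0,1]$, the derivative $u'(x)$ has the sign of $x-t$. Hence the basins are disjoint. The default value $1$ is used at most once on each side, so
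$$\sum_t\ell^*\le3. \tag{8}$$
Call the dip *inner* if $3\ell\le t\le1-3\ell$.

**Lemma 5.** *Every dip has $a\le\ell$. An inner dip has $a\lesssim\ell^2h^{s-4}$ if $s\le4$, and $a\lesssim\ell^2\ell^*$ if $s=5$.*

*Proof.* If $\ell=1$, the first claim holds because $|u''|\le1$. Otherwise $u''$ has a zero within $\ell$ of $t$, by Rolle's theorem, and $|u'''|\le1$. For $s=3$, the second claim follows from $\ell\le\ell^2/h$.

Let $s\ge4$ and let the dip be inner. By symmetry, suppose that $u'(t-\ell)=0$. Put $a_4=u^{(4)}(t)$ if $s=5$, and $a_4=0$ if $s=4$. Expanding $u'(t-\ell)$ about $t$ gives
$$u'''(t)\ell^3=2a\ell^2+a_4\ell^4/3+O(\ell^s).$$
Substituting this in the expansion of $u(t-3\ell)$ gives
$$0\le u(t-3\ell)=u(t)-\tfrac92a\ell^2+\tfrac{15}8a_4\ell^4+O(\ell^s).$$
Since $u(t)\le\kappa ah^2\le a\ell^2/2$, we obtain $4a\le\frac{15}8a_4\ell^2+C\ell^{s-2}$. This settles $s=4$.

For $s=5$ it remains to show that $a_4\le\ell^*$, which is clear if $\ell^*=1$. Otherwise $u'$ vanishes at both ends of the basin. Its divided difference at $t-\ell_-,t,t,t+\ell_+$ is then $-a/(\ell_-\ell_+)<0$. So $u^{(4)}$ is negative at some point within $\ell^*$ of $t$, and $|u^{(5)}|\le1$ gives the claim. ■

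We now assign anchors to each dip. Put $\bar\ell=\min(\ell,\Lambda_0)$ and $\bar\ell^*=\min(\ell^*,\Lambda_0)$.

- If $\ell\ge\Lambda_0$ or the dip is inner, use progression (a) with $\Lambda\in(\bar\ell^*/4,\bar\ell^*/2]$.
- Otherwise use progression (b) with $\Lambda\in(\ell/4,\ell/2]$.

If $\ell_-\le\ell_+$, take the points $z_i=i/\nu$ in $[t-\bar\ell/8,\,t-\bar\ell/16]$, with intervals $I=[z_i,z_i+\Lambda]$. If $\ell_->\ell_+$, make the mirror-image choice. All these points are anchors; in case (b) they lie within $4\ell<16\Lambda$ of an end point. Each interval satisfies
$$[t-h,t+h]\subseteq I\subseteq[t-\ell_-/2,\ t+\ell_+/2]. \tag{9}$$
With $\nu$ taken from the progression used, define
$$M_t=\bar\ell\,\nu,\qquad\eta_t=ah^2M_t^{-2}+h^s.$$
At least $M_t/16-1$ consecutive anchors have been assigned to $t$.

**Lemma 6.** $h\sum_t\eta_t^2\lesssim\varepsilon^2$.

*Proof.* There are at most $1/h$ dips, so the terms $h^s$ contribute $O(h^{2s})$. We bound $ah^2M_t^{-2}$ by means of Lemma 5.

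If $\ell\ge\Lambda_0$, then $M_t\gtrsim\Lambda_0/h$, and $ah^2M_t^{-2}\lesssim h^4\Lambda_0^{-2}\ell$.

If $\ell<\Lambda_0$ and the dip is not inner, then $M_t\gtrsim\ell^{1/4}/h$, and $ah^2M_t^{-2}\lesssim h^4\ell^{1/2}$.

If $\ell<\Lambda_0$ and the dip is inner, then $\Lambda/\Lambda_0\ge\ell^*/4$ and $\Lambda\le\ell^*$, so
$$M_t\gtrsim(\ell/h)\{(\ell^*)^{1/4}+(h/\ell^*)^{1/4}\}.$$
For $s=5$, the first term gives $ah^2M_t^{-2}\lesssim h^4(\ell^*)^{1/2}$. For $s\le4$, the second gives $ah^2M_t^{-2}\lesssim h^s(\ell^*/h)^{1/2}$.

In every case $h(ah^2M_t^{-2})^2\lesssim\varepsilon^2\ell^*$, and (8) completes the proof. ■

**Step 6: Removing a dip.** Call a dip *treated* if $M_t\ge M_0$.

**Lemma 7.** *The constants $R,M_0,A$ can be chosen so that, for each treated dip, there are a nonnegative combination $\Gamma_t$ of combs and a spline $\psi_t$ with these properties:*

*(i) $\beta_j(u)+[\psi_t-\Gamma_t]_j\ge C_0h^s$ whenever $\xi_j\in J_t$;*

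*(ii) if $[\Gamma_t]_j$ or $[\psi_t]_j$ is nonzero, then $\xi_j$ lies in $J_t$ and between the cuts, more than $2dh$ from the ends of $J_t$ and from the cuts;*

*(iii) $|\psi_t|\lesssim\eta_t$, the support of $\psi_t$ lies within $O(h)$ of $t$, and $\int\psi_t=\int x\psi_t=0$.*

*Proof.* The Taylor polynomial of $u$ at $t$ of degree $s-1$ is $P=u(t)+\frac12ah^2H_{t,\varphi}$. By (6), the coefficients of $\varphi-1$ are at most $1/A$ in absolute value. Since the basis $\varphi_l$ has average $1$, for large $A$ we can write
$$P=u(t)+\sum_l\alpha_lH_{t,\varphi_l},\qquad0\le\alpha_l\le ah^2.$$

Any $M$ consecutive multiples of $\sqrt2$ leave gaps of at most $9/M$ modulo one. To see this, take a continued-fraction convergent of $\sqrt2$ with denominator $Q\in[M/3,M]$. Then $Q$ consecutive multiples lie within $1/Q$ of $Q$ equally spaced points.

It follows that, among the cup centres of the combs assigned to $t$, with the integers $w_0,w_1$ of Step 4, there are $\tau_1\le t\le\tau_2$ such that
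$$\tau_2-\tau_1\le CRh/M_t\le h.$$
Here $C$ is absolute and $M_0$ is large in terms of $R$. These centres are retained in their combs by (9), and because $t$ is at least $3Rh$ from the cuts. Write $t=\vartheta\tau_1+(1-\vartheta)\tau_2$ with $\vartheta\in[0,1]$. Let $V_{1l}$ and $V_{2l}$ be the corresponding combs of shape $\varphi_l$, and put
$$\Gamma_t=\sum_l\alpha_l\{\vartheta V_{1l}+(1-\vartheta)V_{2l}\}.$$
We define $\psi_t$ and check (i) in three ranges.

*Near range: $|\xi_j-t|\le(K+1)h$.* Only the cups at $\tau_1$ and $\tau_2$ contribute. By (4), $[U_{\tau_i,l}]_j\le\beta_j(H_{\tau_i,\varphi_l})$. Linear interpolation in $\tau$ therefore gives
$$[\Gamma_t]_j\le\beta_j(P)-u(t)+C(d)\,a(\tau_2-\tau_1)^2\le\beta_j(u)+C_3\eta_t,$$
where $C_3$ depends only on $d$ and $R$. Set $[\psi_t]_j=(C_3+C_0)\eta_t$ in this range, which gives (i).

Choose the coefficients of $\psi_t$ at the next index on each side so that $\sum_j[\psi_t]_j=\sum_j\xi_j[\psi_t]_j=0$, and let all others vanish. The coefficients are bounded in absolute value by $C_4\eta_t$, where $C_4$ depends only on $d$ and $R$. This gives (iii). By (5), $\eta_t\le ah^2(M_0^{-2}+A^{-1})$. So for large $M_0$ and $A$ we have $C_4\eta_t\le ah^2$ and $C_0h^s\le ah^2$.

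*Middle range: $(K+1)h<|\xi_j-t|<Rh/2$.* Here $[\Gamma_t]_j=0$ and $[\psi_t]_j\ge-ah^2$. By (6),
$$\beta_j(u)\ge ah^2\{(K+1)^2/4-\kappa-|\kappa'|/A\}\ge2ah^2,$$
and (i) follows.

*Far range: $|\xi_j-t|\ge Rh/2$ and $\xi_j\in J_t$.* Here $[\psi_t]_j=0$ and $[\Gamma_t]_j\le3C_2ah^2$. Since $u$ increases away from $t$ within the basin, Lemma 1 applies, and (6) gives $u(\xi_j)\ge aR^2h^2/16$. For $A\ge R^s$ we obtain
$$\beta_j(u)\ge ah^2(R^2/32-1).$$
So (i) holds if $R^2/32\ge3C_2+2$, a condition that involves only $d$.

Property (ii) follows from (9), the restriction on cup centres in Step 2, and $R\ge4K$. ■

**Step 7: Assembly.** Let $\Gamma$ and $\psi$ be the sums of the $\Gamma_t$ and $\psi_t$ over the treated dips and the two end points. Put
$$\beta'_j=\beta_j(u)+[\psi-\Gamma]_j.$$
Call $j$ *low* if $\beta_j'<C_0h^s$, and let $Z$ be the set of indices within $d$ of a low index.

The pieces of $\Gamma$ and $\psi$ belonging to different points use disjoint sets of indices. By (7) and Lemma 7(i), a low index lies in neither boundary zone, and its centre lies in no treated basin. By Lemma 7(ii) and the definition of the zones, every $j\in Z$ therefore satisfies
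$$[\Gamma]_j=0,\qquad[\psi]_j=[\psi_0+\psi_1]_j\ge0. \tag{10}$$

Set $c_j=0$ for $j\in Z$, and $c_j=\beta_j'-C_0h^s\ge0$ for $j\notin Z$. Then $v=\Gamma+\sum_jc_jB_j$ is a nonnegative combination of members of $\mathcal G$. Consider the remainder
$$\tilde u=u+\psi-v=\Big\{u-\sum_j\beta_j(u)B_j\Big\}+\sum_j(\beta'_j-c_j)B_j.$$
If no index active at $x$ is low, then $\beta'_j-c_j\ge C_0h^s$ for all active $j$, and $\tilde u(x)\ge0$ by (3). If some active index is low, then all active indices belong to $Z$. In that case (10) gives $v(x)=0$ and $\tilde u(x)=u(x)+\psi(x)\ge0$. Thus, on $[0,1]$,
$$0\le\tilde u\le2C_0h^s+\sum_{j\in Z}|\beta_j'|B_j. \tag{11}$$

If $i$ is within $d$ of a low index $j$, then (10) and Taylor's theorem give
$$|\beta_i'|\le C(m_j+h^s)+[\psi_0+\psi_1]_i.$$
The last term is $O(h^{s'})$ and is nonzero for only $O(1)$ indices; note that $h^{2s'+1}\le\varepsilon^2$.

A low index has $\beta_j(u)=\beta'_j$ and its centre lies between the cuts, so Lemma 3 applies. The low indices with $m_j\le W\omega_j$ are covered by Lemma 4. Any other low index has its centre within $(d+1)h$ of a dip $t$. This dip lies between the cuts, since no dip is closer than $3Rh$ to a cut. It is not treated, since $\xi_j\in J_t$. Hence (5) and (6) give
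$$m_j\lesssim ah^2\le M_0^2\eta_t.$$
Each dip accounts for $O(1)$ indices, so Lemma 6 yields
$$h\sum_{j\in Z}(\beta_j')^2\lesssim\varepsilon^2. \tag{12}$$

By Lemma 7(iii) and $r\le2$, each interior $\psi_t$ has an $r$-fold integral of size $O(h^r\eta_t)$, supported in the smallest interval containing the support of $\psi_t$. Integrating $\psi_0$ and $\psi_1$ from the interior gives functions of size $O(h^{r+s'})$, supported within $O(h)$ of the end points. These supports have bounded overlap. By Lemma 6, the sum $\Psi$ of all these integrals satisfies $\Psi^{(r)}=\psi$ and $\|\Psi\|\lesssim h^r\varepsilon$.

Finally, let $V$ be an $r$-fold integral of $v$, and put $F=f+\Psi-V$. Then $F^{(r)}=\tilde u$. Lemma 2, with (11) and (12), gives $G$ such that $\|F-G\|\lesssim h^r\varepsilon$. The $r$th derivative of $g=V+G$ is a nonnegative combination of members of $\mathcal G$, and
$$\|f-g\|=\|F-G-\Psi\|\lesssim h^r\varepsilon.\qquad■$$

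### A.3. Proof of Theorem 1

For the lower bound, apply Theorem 2 to the edges of $\boldsymbol S$, with $\theta$ so small that $C\theta^{1/2}<1$. Since $N\le k+p$, some $f_t$ is at distance at least $ck^{-r-5/2}L^{-2}$ from $\mathcal C(\boldsymbol S)$. Also $x^{p+1}/(p+1)!$ belongs to $\mathcal F$. On each cell, its $L_2$ distance from the polynomials of degree $p$ is a constant times $k^{-p-3/2}$. So its distance from $\mathcal S$ is at least $ck^{-p-1}$.

For the upper bound, let $L_0=\max(4C_*^2,2d+6)$, and apply Proposition 1 with $h=C_*/k$ and $\Lambda_0=L/(4k)$. The error in part (ii) is $O(\rho)$. The set $\mathcal G$ has at most $k$ members, each nonzero on at most $L/2+2$ cells. Because $C_*$ is an integer, they belong to the space $\mathcal S^{(r)}=\{g^{(r)}:g\in\mathcal S\}$, which has dimension $k+d$.

List the members as $v_1,\dots,v_{k+d}$, padding the list with zeros. Let $\tilde B_1,\dots,\tilde B_{k+d}$ be the B-spline basis of $\mathcal S^{(r)}$. The determinant of the functions $v_i+\delta\tilde B_i$ in this basis is a monic polynomial in $\delta$. They therefore form a basis for all small $\delta>0$. Each is nonnegative, and nonzero on at most $L/2+d+3\le L$ cells. Let $\boldsymbol S$ map the coefficients of $g\in\mathcal S$ to the coordinates of $g^{(r)}$ in this new basis. This map is onto, so $\boldsymbol S$ is admissible, with width at most $L$.

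For fixed $k$, the approximants $g$ of Proposition 1 form a bounded subset of $\mathcal S$. Write $g^{(r)}=\sum_ic_iv_i$ with $c_i\ge0$, taking $c_i=0$ if $v_i=0$. Since $c_i\int_0^1v_i\le\int_0^1g^{(r)}$, the $c_i$ are bounded uniformly over $\mathcal F$. Replacing $v_i$ by $v_i+\delta\tilde B_i$ thus moves each $g$ into $\mathcal C(\boldsymbol S)$, by an amount that tends to zero uniformly as $\delta\to0$. Choose $\delta$ so that this amount is at most $\rho$. ■

### A.4. Proof of Theorem 3

For a polynomial $e$ of degree at most $p+1$ on a cell, the Riemann sum of $e^2$ over the design points has relative error $O(k/n)$. So $\|\cdot\|_n$ and $\|\cdot\|$ are uniformly equivalent on piecewise polynomials of that degree, for large $n$. The functions used for the lower bound in Theorem 1 are polynomials of degree at most $p+1$. Hence one of them satisfies $\|g-f\|_n\ge c\rho$ for every $g\in\mathcal C(\boldsymbol S)$. Since $\rho^2$ has the order stated in the theorem, this proves the lower bound.

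For the upper bound, take $\boldsymbol S$ from Section A.3, and $g=\sum_jb_j\delta_j\in\mathcal C(\boldsymbol S)$ with $\|g-f\|\lesssim\rho$. Let $T$ agree on each cell with the Taylor polynomial of $f$ of degree $p$ at the midpoint. Then $|f-T|\le k^{-p-1}$ and $\|g-T\|\lesssim\rho$, so $\|g-f\|_n\lesssim\rho$. The inverse inequality for polynomials on each cell gives
$$\|g^{(q)}\|\lesssim1+k^q\rho\lesssim1,$$
because $q\le r+2$. The B-spline coefficients of $g^{(q)}$ are $k^q\Delta^qb_j$, so $\sum_j(\Delta^qb_j)^2\lesssim k^{1-2q}$. The penalty at $g$ is therefore $O(k)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of splines in $\mathcal S$. Comparing the criterion (2) at $\hat f_{\boldsymbol S}$ and at $g$ gives
$$\|\hat f_{\boldsymbol S}-f\|_n^2\le\|g-f\|_n^2+Ck/n+2\sigma\|\Pi\boldsymbol\epsilon\|_n\big(\|\hat f_{\boldsymbol S}-f\|_n+\|g-f\|_n\big).$$
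Since $\mathrm E\|\Pi\boldsymbol\epsilon\|_n^2\le(k+p)/n$, it follows that $\mathrm E\|\hat f_{\boldsymbol S}-f\|_n^2\lesssim\rho^2+k/n$, uniformly over $\mathcal F$. Finally, $k/n\asymp k^{-2p-2}\le\rho^2$. ■
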